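# A linear formulation with log₂(n!) + O(1) variables for the quadratic assignment problem with rational data

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, to within three, the worst-case number of variables needed by an exact linear formulation of polynomial size for the quadratic assignment problem (QAP) with rational data. From any such instance we construct, in polynomial time, an integer linear program with at most ⌈log₂ n!⌉ + 3 variables in all. Its feasible points correspond one to one to the assignments, and its objective gives their costs. For some instances, every formulation that reproduces the set of costs needs ⌈log₂ n!⌉ variables. With a larger additive constant, O(n¹⁰) inequalities suffice. The variables are general integers, and the coefficients have polynomially many digits. No claim is made about the strength of the linear relaxation.

**Keywords** quadratic assignment problem, integer programming, linearization, number of variables.

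## 1 Introduction

In the quadratic assignment problem (QAP) of Koopmans and Beckmann [10], $n\ge2$ entities are placed on $n$ locations, one on each. We number both from $0$ to $n-1$. Given flows $f_{ij}$, distances $d_{kl}$ and placement costs $c_{ik}$, one seeks a permutation $\pi$ minimizing
$$\varphi(\pi)=\sum_i c_{i\pi(i)}+\sum_{i,j}f_{ij}\,d_{\pi(i)\pi(j)}.\tag{1}$$
Lawler's version [12] allows an arbitrary cost for every two placements. If the placement of $i$ on $k$ receives the number $ni+k$, it reads
$$\varphi(\pi)=\sum_{i,j}q(e_i,e_j),\qquad e_i=ni+\pi(i).\tag{2}$$
Our constructions apply to (2), and hence to (1).

The usual linear models start from $n^2$ binary assignment variables. Those of Lawler [12] and of Adams and Johnson [1] add $O(n^4)$ product variables. Kaufman and Broeckx [9] group the products in the manner of Glover [5] and obtain $O(n^2)$ variables and constraints. Xia and Yuan [16] strengthen that model within the same order of size. Gueye and Michelon [7] introduce one distance variable for each pair of entities. With the inequalities of their Theorem 2, the model has $O(n^2)$ variables and $O(n^3)$ constraints, and further cuts give strong bounds on grid instances. We know of no published linear model of polynomial size for the general QAP with $o(n^2)$ variables in all.

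Smaller descriptions are known for the permutations alone. Goemans [6] describes the permutahedron with $O(n\log n)$ variables and inequalities. Friedl, Gegő, Kabódi and Nemkin [4] give a quadratic binary penalty for permutations with $O(n\log^2 n)$ variables. Logarithmic encodings of disjunctions [8] reduce the number of integer variables, but they also use continuous ones. In the other direction, the midpoint lemma of Lubin, Zadik and Vielma [14] implies that $\log_2 n!$ integer variables are needed to represent the permutations.

Our aim is to reach this last bound while counting *all* the variables. By an *exact formulation* of an instance we mean a rational mixed-integer linear program with an affine objective, together with a map from its feasible points onto the assignments, such that the objective value of each point is the cost of its assignment. With exponentially many constraints, $\lceil\log_2 n!\rceil$ bits and one cost variable clearly suffice. The difficulty is to keep the size polynomial. For rational data we construct, in polynomial time, exact formulations of the following sizes.

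| Variables in all | Inequalities | Result |
|---|---|---|
| $4n\lceil\log_2 n\rceil+2$ | $O(n\log n)$ | Theorem 1 |
| $n\lceil\log_2 n\rceil+3n+2$ | $O(n^2)$ | Theorem 1 |
| $\log_2 n!+O(1)$ | $O(n^{10})$ | Theorem 3 |
| at most $\lceil\log_2 n!\rceil+3$ | $n^{O(1)}$ | Theorem 3 |

Theorem 3 is the main result. By Theorem 4, it is within three variables of the worst-case optimum. These results concern size only. Unlike the model of [7], our models require rational data and very large coefficients, and the exponent in the last row is a very large constant.

The main step is a way of storing auxiliary integers inside the variables that already hold the binary decisions. We combine it with three known devices:

- Kronecker substitution, which packs a table into the digits of one integer. Kratsch [11] also reads digits of large constants inside an integer program.
- Lehmer's code for permutations [13].
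- The spill-over method of Pătraşcu [15] and of Dodis, Pătraşcu and Thorup [3], which avoids the loss from rounding alphabet sizes up to powers of two.

Section 2 packs the costs and derives the first two formulations. Section 3 shows how variables can be merged. Section 4 proves the main theorem, with a counting argument deferred to Appendix A. Section 5 gives the lower bound.

## 2 A linear formulation with O(n log n) variables

Clearing denominators and adding a constant to every $q(e,e')$ changes $\varphi$ by an increasing affine map, which can be undone in the objective. We therefore assume that the $q(e,e')$ are integers in $[0,\Delta]$, with $\Delta\ge1$ an integer. Put $\bar q(e,e)=q(e,e)$, and $\bar q(e,e')=q(e,e')+q(e',e)$ for $e\ne e'$.

Let $B>2n^2\Delta$ be an integer. Digits are taken in base $B$ unless stated otherwise. For an integer $X\ge0$, write $X^{[h]}=\lfloor X/B^h\rfloor$. The digit of $X$ in position $h$ is $X^{[h]}-BX^{[h+1]}$. If all digits of $X$ are at most $2n^2\Delta$, summing a geometric series gives
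$$0\le X/B^h-X^{[h]}\le \frac{2n^2\Delta}{B-1}.\tag{3}$$

Let $E=n^2$, $L=E^2-1$ and
$$Q=\sum_{e,e'=0}^{E-1}\bar q(e,e')\,B^{L-e-Ee'}.$$
We place the entities in the order $0,1,\dots,n-1$ and maintain two integers:
$$y_0=S_0=0,\qquad y_{i+1}=y_i+B^{Ee_i}Q,\qquad S_{i+1}=S_i+B^{e_i}y_{i+1}.\tag{4}$$
Once the location of entity $i$ is fixed, this update is an affine map.

**Lemma 1** *All digits of $S_n$ are at most $2n^2\Delta$, and $\varphi(\pi)=S_n^{[L]}-BS_n^{[L+1]}$.*

*Proof.* Expanding (4) gives
$$S_n=\sum_{j\le i}\ \sum_{e,e'}\bar q(e,e')\,B^{L+(e_i+Ee_j)-(e+Ee')}.$$
The numbers $e+Ee'$ are distinct and lie in $[0,L]$. Hence each pair $j\le i$ contributes at most one term to each power of $B$. The total coefficient of a power is at most $n(n+1)\Delta\le 2n^2\Delta<B$, so these coefficients are the digits. The coefficient of $B^L$ is $\sum_{j\le i}\bar q(e_i,e_j)=\varphi(\pi)$. □

**Theorem 1** *Let $b=\lceil\log_2 n\rceil$. Every rational instance of (2) has an exact formulation with $nb+3n+2$ integer variables and $O(n^2)$ inequalities. It also has one with $4nb+2$ integer variables and $O(n\log n)$ inequalities. Neither has continuous variables, and both can be constructed in polynomial time.*

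*Proof.* Introduce binary variables $z_{ih}$, and let $p_i$ abbreviate $\sum_{h=0}^{b-1}2^hz_{ih}$. The vector $(p_i)$ is a permutation exactly when
$$\sum_i2^{p_i}=2^n-1.\tag{5}$$
Indeed, a sum of $n$ powers of two has $n$ ones in its binary expansion only if the powers are distinct.

With $e_i=ni+p_i$, equations (4) and (5) involve three products for each entity:
$$(B^{Eni}Q)\,(B^E)^{p_i},\qquad (B^{ni}y_{i+1})\,B^{p_i},\qquad 2^{p_i}.$$
Each has the form $\alpha\gamma^{p_i}$, where $\gamma$ is a constant and $\alpha$ is affine in the preceding products. The $y_i$ and $S_i$ are sums of products and need no variables of their own. All these quantities have polynomial bit length for every choice of the bits, so a sufficiently large constant $M$ below has polynomial length too.

For the first formulation, represent each product by one variable $\xi$. For $0\le k<2^b$, impose
$$|\xi-\gamma^k\alpha|\le M\operatorname{dist}(z_i,k).$$
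Here $\operatorname{dist}(z_i,k)$ is the Hamming distance from $(z_{ih})_h$ to the binary expansion of $k$, which is affine in the bits. These inequalities force $\xi=\alpha\gamma^{p_i}$, and that value satisfies them.

For the second formulation, put $\xi_0=\alpha$ and use variables $\xi_1,\dots,\xi_b$ with
$$|\xi_{h+1}-\xi_h|\le Mz_{ih},\qquad |\xi_{h+1}-\gamma^{2^h}\xi_h|\le M(1-z_{ih}).$$
The unique solution has $\xi_b=\alpha\gamma^{p_i}$.

In both cases, add (5) and two integer variables $\omega_L,\omega_{L+1}$ with $0\le S_n-B^h\omega_h\le B^h-1$. By Lemma 1, the objective $\omega_L-B\omega_{L+1}$ equals the cost. □

The first formulation still exceeds $\log_2 n!$ by $\Theta(n)$ variables. Part of the excess is due to the binary encoding, and part to the products. The next section provides the tool that removes the second part.

## 3 Polyhedral analysis

We will store an integer vector $v$ and a binary word $z$ in the single vector $w=Uv+z$. For example, let $w=z+(v,\dots,v)$ with $v\in\mathbb Z$. The differences between the entries of $w$ determine $z$ unless $z$ is constant. Thus $m$ variables can hold an arbitrary integer together with any of $2^m-2$ words. We need to hold several integers at once, and to recognize the word by a linear inequality.

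A *carrier* of type $(m,r)$, with $m\ge1$ and $r\ge0$, is a pair $(U,Z)$. Here $U\in\mathbb Z^{m\times r}$ has rank $r$, and $Z\subseteq\{0,1\}^m$ is nonempty. We require that every $z\in Z$ have a rational vector $\lambda_z$ with
$$\lambda_z^{\mathsf T}U=0,\qquad \lambda_z^{\mathsf T}(z'-z)\ge1\quad\forall z'\in Z\setminus\{z\}.\tag{6}$$

The *plain carrier* with $J$ bits has type $(J+r,r)$ and keeps the two parts separate: $Uv=(0,v)$ and $Z=\{0,1\}^J\times\{0\}^r$. Condition (6) holds when $\lambda_z$ has entries $1-2z_i$ on the bits and $0$ elsewhere.

The following carrier, which we call *polynomial*, needs no additional coordinates. A *change* of a word $z$ is an index $i$ with $z_i\ne z_{i+1}$.

**Lemma 2** *Let $J>r\ge1$. Let $U=(i^s)$, with $1\le i\le J$ and $0\le s<r$, and let $Z$ be the set of words of length $J$ with at least $r$ changes. Then $(U,Z)$ is a carrier of type $(J,r)$.*

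*Proof.* The Vandermonde matrix $U$ has rank $r$. Fix $z\in Z$ and a position $i$. The word $z$ consists of at least $r+1$ maximal constant intervals. Hence there are positions $i_0<\dots<i_r$, one of them equal to $i$, along which $z$ alternates.

The classical divided difference on these positions has coefficients
$$\prod_{h'\ne h}(i_h-i_{h'})^{-1},\qquad h=0,\dots,r.$$
They alternate in sign and annihilate all polynomials of degree less than $r$. After a change of sign if necessary, they are positive where $z$ is $0$ and negative where $z$ is $1$.

Extend this vector by zeros, and add the vectors obtained for $i=1,\dots,J$. The sum annihilates $U$. It is positive at every zero of $z$ and negative at every one. Scaling it until all entries have absolute value at least $1$ gives (6). □

We now link carriers together. A *chain* has stages $t=T+1,T,\dots,1$, visited in this order. Stage $t$ has a carrier $(U_t,Z_t)$ of type $(m_t,r_t)$ and a finite set $V_t\subset\mathbb Z^{r_t}$ of *states*. The set $V_{T+1}$ has a single element $v_{T+1}$. Each stage $t\ge2$ also has the following rational data.

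**(K)** There is a finite set $\mathcal A_t$ of *keys*, and each state has one key. For each $a\in\mathcal A_t$, an affine function $g_a$ vanishes on the states with key $a$ and is at least $1$ on the other states.

**(F)** Some pairs $(a,z)\in\mathcal A_t\times Z_t$ are *allowed*. Each allowed pair has an affine map $F_{a,z}$ such that, for every $v\in V_t$ with key $a$, some $v'\in V_{t-1}$ satisfies
$$\|U_{t-1}(F_{a,z}(v)-v')\|_1\le\tfrac14.\tag{7}$$

The state $v'$ is unique, because $U_{t-1}$ is integral and injective. We call it the *successor* of $(v,z)$. A *run* is a sequence $(v_t,z_t)\in V_t\times Z_t$, $t=T+1,\dots,1$, such that for each $t\ge2$ the key of $v_t$ and the word $z_t$ form an allowed pair, and $v_{t-1}$ is the successor of $(v_t,z_t)$. Put $\rho_t=2m_t+2^{m_t}-|Z_t|$.

**Theorem 2** *For every chain there is a system of at most*
$$\rho_{T+1}+\sum_{t=2}^{T+1}|\mathcal A_t|\,|Z_t|\,\rho_{t-1}$$
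*linear inequalities in $\sum_t m_t$ variables such that $w_t=U_tv_t+z_t$ defines a bijection from the runs to its integer solutions.*

*Proof.* We first build a test for membership in $Z_t$ that tolerates small errors. Let $\Theta_t$ consist of the following $\rho_t$ affine functions of $x\in\mathbb R^{m_t}$:
$$x_i+\tfrac12,\qquad \tfrac32-x_i,\qquad \sum_i(1-2\bar z_i)(x_i-\bar z_i)-\tfrac12\quad(\bar z\in\{0,1\}^{m_t}\setminus Z_t).$$
The last ones are the canonical cuts of [2], weakened by $1/2$. An integer point lies in $Z_t$ exactly when all these functions are nonnegative at it. Their values at integer points lie in $\mathbb Z+\frac12$, and their linear coefficients lie in $\{0,\pm1\}$. Therefore, if $x$ is integral and $\|\tilde x-x\|_1\le\frac14$, then
$$x\in Z_t\iff\theta(\tilde x)\ge0\quad\forall\theta\in\Theta_t.\tag{8}$$

Next we recognize a pair $(a,z)$ from the merged vector. Let $\Omega_t=\{U_tv+z:v\in V_t,\ z\in Z_t\}$, and let $U_t^+$ be a rational left inverse of $U_t$. Define
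$$G_{a,z}(w)=g_a\bigl(U_t^+(w-z)\bigr)+M_1\lambda_z^{\mathsf T}(w-z),$$
where $M_1$ exceeds by at least $1$ the largest absolute value of the first term on $\Omega_t$.

Let $w=U_tv+z'$ with $v\in V_t$ and $z'\in Z_t$. If $z'=z$, then $G_{a,z}(w)=g_a(v)$. If $z'\ne z$, the second term is at least $M_1$ by (6). Thus
$$G_{a,z}(w)=0\ \text{ if $v$ has key $a$ and $z'=z$},\qquad G_{a,z}(w)\ge1\ \text{ otherwise.}\tag{9}$$

The system consists of three families. The first is
$$\theta(w_{T+1}-U_{T+1}v_{T+1})\ge0\qquad\forall\theta\in\Theta_{T+1}.\tag{10}$$
For each $t\ge2$ and each pair that is not allowed, we impose
$$G_{a,z}(w_t)\ge1.\tag{11}$$
For each $t\ge2$, each allowed pair and each $\theta\in\Theta_{t-1}$, we impose
$$\theta\Bigl(w_{t-1}-U_{t-1}F_{a,z}\bigl(U_t^+(w_t-z)\bigr)\Bigr)+M_2\,G_{a,z}(w_t)\ge0.\tag{12}$$
Here $M_2$ bounds the absolute value of the first term on $\Omega_t\times\Omega_{t-1}$.

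Every run satisfies (10) and, by (9), also (11). It satisfies (12) for its own pair at stage $t$ by (7) and (8). It satisfies (12) for the other pairs by (9) and the choice of $M_2$.

Conversely, take an integer solution. By (10), $w_{T+1}=U_{T+1}v_{T+1}+z_{T+1}$ with $z_{T+1}\in Z_{T+1}$. Suppose that $w_t=U_tv_t+z_t$, with $t\ge2$, $v_t\in V_t$ and $z_t\in Z_t$. Let $a$ be the key of $v_t$. Then $G_{a,z_t}(w_t)=0$, so $(a,z_t)$ is allowed by (11). Let $v_{t-1}$ be the successor. By (7) and (12), we may apply (8) to
$$x=w_{t-1}-U_{t-1}v_{t-1},\qquad \tilde x=w_{t-1}-U_{t-1}F_{a,z_t}(v_t).$$
We obtain $z_{t-1}:=x\in Z_{t-1}$. By induction, the solution comes from a run. Every step of this reconstruction is forced, so the run is unique. □

**Remark 1** The sets $V_t$ need not be listed. Given a bound on the entries of the states, suitable constants $M_1$ and $M_2$ follow from the triangle inequality.

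## 4 A linear formulation with log₂(n!) + O(1) variables

Fix an integer $C\ge2$ and put $r=6C+5$. Implied constants may depend on $C$. We build a chain that places the entities in rounds of at most $C$.

### 4.1 Encoding the assignments

Let
$$T=\lceil n/C\rceil,\qquad k_t=\min(tC,n)\quad(0\le t\le T),\qquad N_t=\frac{k_t!}{k_{t-1}!}\quad(1\le t\le T).$$
The rounds are numbered $T,\dots,1$. Before round $t$, the first $n-k_t$ entities have been placed. Denote the free locations by $\ell_0<\dots<\ell_{k_t-1}$.

An integer $\delta_t\in[0,N_t)$ names, in lexicographic order, a sequence of $k_t-k_{t-1}$ distinct indices $j\in[0,k_t)$. The next entities go, in order, to the corresponding locations $\ell_j$. The sequences $(\delta_T,\dots,\delta_1)$ are thus in bijection with the assignments, and $\prod_tN_t=n!$.

Let $\beta(J)$ be the proportion of words of length $J$ with fewer than $r$ changes. Starting from $H_1=N_1$, we define the following for $t=2,\dots,T$.

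- The number of bits is $J_t=\lfloor\frac12\log_2H_{t-1}\rfloor$.
- If $\beta(J_t)\le\frac12$, which implies $J_t>r$, stage $t$ uses the polynomial carrier of type $(J_t,r)$. Otherwise it uses the plain carrier of type $(J_t+r,r)$.
- We set $P_t=|Z_t|$, $K_t=\lceil H_{t-1}/P_t\rceil$ and $H_t=K_tN_t$.

Stage $T+1$ uses the plain carrier of type $(\lceil\log_2H_T\rceil,0)$. Stage $1$ uses the plain carrier of type $(2,2)$, which has no bits.

Number the words of each $Z_t$ from $0$ in lexicographic order, and let $\nu(z)$ be the number of $z$. Words $z_t\in Z_t$ determine the integers
$$u_T=\nu(z_{T+1}),\qquad u_{t-1}=\lfloor u_t/N_t\rfloor P_t+\nu(z_t)\quad(2\le t\le T).\tag{13}$$
Call $(z_{T+1},\dots,z_2)$ *admissible* if $u_t<H_t$ for all $1\le t\le T$, and then put $\delta_t=u_t\bmod N_t$. The quotient $\lfloor u_t/N_t\rfloor$ is the spill, in the sense of [3, 15], passed to the next round.

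**Lemma 3** *This rule is a bijection from the admissible sequences to the assignments.*

*Proof.* Let $\delta_1,\dots,\delta_T$ be given. Since $H_1=N_1$, we must have $u_1=\delta_1$. Suppose that $u_{t-1}<H_{t-1}\le K_tP_t$ is known. Division by $P_t$ determines $\nu(z_t)$ and a quotient $s<K_t$. It forces $u_t=sN_t+\delta_t$, which is less than $H_t$. Finally, $u_T<H_T\le|Z_{T+1}|$ determines $z_{T+1}$. □

### 4.2 States and transitions

The carriers depend only on $n$ and $C$. Let $W$ be the largest, over all stages, of the sum of the absolute values of the entries of $U_t$. We use Section 2 with
$$B=1+8n^2\Delta W.\tag{14}$$

Let $2\le t\le T$. Consider any placement of the first $n-k_t$ entities on distinct locations, and any integer $u\in[0,H_t)$. Let $y,S$ be the values given by (4) for this placement. Record the free locations and their squares in the integer
$$R=\sum_{j=0}^{k_t-1}\bigl(\ell_j+B\ell_j^2\bigr)B^{2j}.$$
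For $t\ge3$, let $I$ be the set of indices named by $u\bmod N_t$. For $t=2$, let $I$ contain all $k_2$ indices. In either case, $|I|\le2C$ depends only on $t$. The associated state is
$$v=\Bigl(u,\ u^2,\ y,\ S,\ R,\ \bigl(R^{[2j]},R^{[2j+1]},R^{[2j+2]}\bigr)_{j\in I}\Bigr).\tag{15}$$
The triples are listed by increasing $j$, and zeros are appended up to length $r$.

Let $V_t$ be the set of all these vectors. The key of $v$ and the set of keys are
$$\kappa(v)=\bigl(u,(\ell_j)_{j\in I}\bigr),\qquad \mathcal A_t=\{0,\dots,H_t-1\}\times\{0,\dots,n-1\}^{|I|}.$$
The set $V_1$ consists of the vectors $(S_n^{[L]},S_n^{[L+1]})$ of the complete assignments. Stage $T+1$ has one state and one key, with $g=0$.

At each stage $t\ge2$, a pair $(a,z)$ determines $u'=u_{t-1}$ by (13). We allow the pair exactly when $u'<H_{t-1}$.

**Lemma 4** *These data define a chain. Its runs are in bijection with the assignments, and the run of $\pi$ ends in the state $(S_n^{[L]},S_n^{[L+1]})$ of $\pi$.*

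*Proof.* For $j\in I$ we have
$$\ell_j=R^{[2j]}-BR^{[2j+1]},\qquad \ell_j^2=R^{[2j+1]}-BR^{[2j+2]}.$$
Hence every coordinate of the key, and its square, is a fixed linear function of $v\in V_t$. Expanding $\|\kappa(v)-a\|_2^2$ therefore gives an affine function $g_a$ that satisfies (K).

To verify (F), fix an allowed pair $(a,z)$. First let $3\le t\le T$. The successor will be the state (15) for $u'$ and for the placement obtained by carrying out round $t$. We mark its entries with primes and obtain them as follows.

1. The numbers $u'$ and $u'^2$, and the new index set $I'$, are determined by $(a,z)$.
2. The key determines the locations used in round $t$. By (4), $(y',S')$ is an affine function of $(y,S)$.
3. The integer $R'$ results from deleting the digits of $R$ in positions $2j$ and $2j+1$, $j\in I$, and closing the gaps. A maximal interval $[h,h')$ of surviving positions has the value $R^{[h]}-B^{h'-h}R^{[h']}$. Each of these two quotients occurs in (15), or is $R^{[0]}=R$, or is $R^{[2k_t]}=0$. Since $R'$ is the sum of these values multiplied by powers of $B$ determined by $I$, it is linear in $v$.
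4. For each required quotient $R'^{[h]}$, we let the corresponding coordinate of $F_{a,z}(v)$ be $R'/B^h$.

Only the last step introduces an error. By (3) and (14), that error is at most $1/(4W)$ in each coordinate. This gives (7). If no state has the key $a$, the same formulas still define an affine map, and (F) requires nothing of it.

Now let $t=2\le T$. The key contains all free locations, and $(a,z)$ determines $\delta_2$ and $\delta_1=u'$. All remaining placements are therefore known, and $S_n$ is an affine function of $(y,S)$. Take $F_{a,z}(v)=(S_n/B^L,\,S_n/B^{L+1})$. Lemma 1, (3) and (14) give (7).

At stage $T+1$, the map $F_{a,z}$ is constant. If $T\ge2$, its value is the state for the empty placement and $u'$. If $T=1$, its value is the final state of the assignment named by $u'$.

The runs are thus determined by the admissible sequences of words, and they carry out the rounds that those sequences prescribe. Lemma 3 completes the proof. □

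### 4.3 Size of the formulation

**Lemma 5** *For each fixed $C\ge2$, we have $\sum_tm_t\le\log_2n!+O(1)$. If $C$ is a sufficiently large absolute constant, then $\sum_tm_t\le\lceil\log_2n!\rceil+3$ for all $n\ge2$.*

The proof is given in Appendix A. We can now state the main result.

**Theorem 3** *From any rational instance of (2), one can construct in polynomial time exact formulations with*

*(a) at most $\log_2n!+O(1)$ variables and $O(n^{10})$ inequalities;*

*(b) at most $\lceil\log_2n!\rceil+3$ variables and $n^{O(1)}$ inequalities.*

*All variables are integer, and the implied constants are absolute. The feasible points are in bijection with the assignments, and the assignment of a feasible point can be computed in polynomial time.*

*Proof.* Apply Theorem 2 to the chain of Lemma 4. The last block is $w_1=(S_n^{[L]},S_n^{[L+1]})$. By Lemma 1, the program
$$\min\ (w_1)_1-B\,(w_1)_2\qquad\text{subject to (10), (11), (12)},\quad w\ \text{integer},$$
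is an exact formulation with one feasible point per assignment. Lemma 5 bounds its number of variables.

We count the inequalities. We have $P_t\ge2^{J_t-1}\ge\frac14H_{t-1}^{1/2}$, and hence $K_t\le5H_{t-1}^{1/2}$. Since $N_t\le n^C$, induction gives
$$H_t\le25n^{2C},\qquad P_t\le2^{J_t}\le5n^C.$$
Thus $|\mathcal A_t||Z_t|=O(n^{4C})$ for $3\le t\le T$. At stages $2$ and $T+1$ this product is $O(n^{2C})$, because $H_2$ and $P_2$ are bounded and $|Z_{T+1}|\le2H_T$.

A polynomial carrier excludes $2\sum_{i<r}\binom{J_t-1}{i}\le2J_t^{r-1}$ words. This also shows that $\beta(J)\to0$, so the plain carriers at stages $t\le T$ have bounded size. Stage $T+1$ excludes no word. Hence $\rho_t=O((\log n)^{r-1})$ for all $t$, and the total number of inequalities is
$$O\bigl(n^{4C+1}(\log n)^{r-1}\bigr)=O(n^{4C+2}).$$
We take $C=2$ for (a), and the large constant of Lemma 5 for (b).

Finally, all keys, words and vectors $\lambda_z$ can be listed in polynomial time. The functions $g_a$ and maps $F_{a,z}$ are given explicitly in Lemma 4. Since $y,S<B^{2L+1}$, $R<B^{2n}$ and $u<25n^{2C}$, Remark 1 yields constants $M_1,M_2$ of polynomial bit length. The system can therefore be written down in polynomial time. The reconstruction in the proof of Theorem 2 recovers the words $z_t$ from a feasible point, each successor being obtained by rounding $F_{a,z}(v)$ to the nearest integer vector. Then (13) gives the assignment. □

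**Remark 2** If explicit location variables are wanted, $n$ additional continuous variables $p_i$ suffice. For each allowed pair at the stage $t$ whose transition places entity $i$, let $k$ be the location that the pair prescribes, and add $|p_i-k|\le nG_{a,z}(w_t)$. By (9), these inequalities say that $p_i=\pi(i)$.

## 5 A lower bound on the number of variables

The next lemma is the midpoint argument of [14], written so that it also counts inequalities. An equation counts as two inequalities, and bounds on variables are counted.

**Lemma 6** *Let $X$ be a finite set that contains no midpoint of two of its distinct elements. Suppose that $X$ is an affine image of $\{w\in\mathbb Z^p\times\mathbb R^{p'}:Aw\le a\}$, where $A$ is rational and has $m$ rows. Then $|X|\le2^{\min(p,m)}$.*

*Proof.* Put $\Gamma=\mathbb Z^p\times\mathbb R^{p'}$. Modulo the rational subspace $A(\{0\}\times\mathbb R^{p'})$, the group $A\Gamma$ is generated by $p$ rational vectors in dimension at most $m$. That quotient is free of rank at most $\min(p,m)$. Hence $A\Gamma/2A\Gamma$ has at most $2^{\min(p,m)}$ elements.

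If $X$ were larger, two feasible points $w,w'$ with different images would satisfy $A(w'-w)=2A\gamma$ for some $\gamma\in\Gamma$. The point $w+\gamma$ is then feasible. The vector $\gamma'=w'-w-2\gamma$ lies in $\Gamma$ and satisfies $A\gamma'=0$, so all of $w+\mathbb Z\gamma'$ is feasible. As $X$ is finite, the affine map is constant in the direction $\gamma'$. The image of $w+\gamma$ is therefore the midpoint of the images of $w$ and $w'$, a contradiction. □

**Theorem 4** *Each of the following needs at least $\lceil\log_2n!\rceil$ integer variables and at least as many inequalities:*

*(a) a rational mixed-integer linear system whose feasible set is mapped affinely onto the set of permutation vectors $(\pi(0),\dots,\pi(n-1))$;*

*(b) an exact formulation of the instance of (1) with $f=0$ and $c_{ik}=k(2n)^i$.*

*Proof.* The permutation vectors lie on a sphere, so none is the midpoint of two others. Lemma 6 gives (a).

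In (b), the digits of $\varphi(\pi)$ in base $2n$ are the $\pi(i)$, so the $n!$ costs are distinct. Adding two costs produces no carry. Thus $\varphi(\pi)+\varphi(\pi')=2\varphi(\pi'')$ implies $\pi+\pi'=2\pi''$, and hence $\pi=\pi'$. Apply Lemma 6 to the objective function. □

Part (a) covers every rational model that contains the usual assignment variables, including that of [7].

**Remark 3** Almost the same bound holds for Manhattan distances on a rectangular grid with $c=0$. Take $f_{ij}=(2n)^{ni+j}$. The base-$2n$ digits of the cost are then the entries of $(d_{\pi(i)\pi(j)})$. These matrices have equal Euclidean norms. There are at least $n!/8$ of them, since the grid has at most eight automorphisms. The proof of (b) shows that every exact formulation of this instance has at least $\log_2n!-3$ integer variables.

## 6 Conclusion

For rational data, the worst-case number of variables in an exact formulation of polynomial size for the QAP lies between $\lceil\log_2n!\rceil$ and $\lceil\log_2n!\rceil+3$. Evaluating the quadratic cost therefore takes at most three variables beyond those needed to distinguish the assignments. With $O(n\log n)$ variables, the number of inequalities can also be brought to its optimal order $n\log n$.

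The large coefficients make these models unsuitable for floating-point solvers, and they do not replace the distance-variable model as a source of lower bounds. We do not know whether $\log_2n!+O(1)$ variables can be combined with $O(n^3)$ inequalities, or whether the constant $3$ can be lowered.

## A Proof of Lemma 5

For $2\le t\le T$, put $\varepsilon_t=2\beta(J_t)+H_{t-1}^{-1/2}$. For either kind of carrier, $2^{J_t}/P_t\le1+2\beta(J_t)$, since $(1-\beta)^{-1}\le1+2\beta$ when $0\le\beta\le\frac12$. Also $2^{J_t}\le H_{t-1}^{1/2}$. Therefore
$$2^{J_t}H_t\le2^{J_t}N_t\Bigl(\frac{H_{t-1}}{P_t}+1\Bigr)\le N_tH_{t-1}(1+\varepsilon_t).$$
Multiplying these inequalities and using $H_1=N_1$ gives
$$H_T\prod_{t=2}^T2^{J_t}\le n!\prod_{t=2}^T(1+\varepsilon_t).$$
Let $\tau$ be the number of stages $2\le t\le T$ with a plain carrier. Then
$$\sum_tm_t=\lceil\log_2H_T\rceil+\sum_{t=2}^TJ_t+r\tau+2\le\Bigl\lceil\log_2n!+\frac1{\ln2}\sum_{t=2}^T\varepsilon_t\Bigr\rceil+r\tau+2.\tag{16}$$

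We use two estimates. For $J\ge1$, we have $\beta(J)=2^{1-J}\sum_{i<r}\binom{J-1}{i}$. The sum is at most $J^{r-1}$. It is also at most $2^{r-1}\sum_i\binom{J-1}{i}2^{-i}=2^{r-1}(3/2)^{J-1}$. Hence
$$\beta(J)\le2J^{r-1}2^{-J},\qquad \beta(J)\le2^r(3/4)^J\le2^{r-2J/5},\tag{17}$$
and the second bound also holds for $J=0$. Moreover, for $1\le s<T$,
$$H_s\ge N_s=\prod_{i=0}^{C-1}(sC-i)\ge C!\,s^C.\tag{18}$$

*Any fixed $C\ge2$.* We have $K_t\ge H_{t-1}/2^{J_t}\ge H_{t-1}^{1/2}$. For $3\le t\le T$, it follows from (18) that
$$H_{t-1}\ge N_{t-1}H_{t-2}^{1/2}\ge(t-2)^3,\qquad 2^{J_t}\ge\tfrac12(t-2)^{3/2}.$$
The first bound in (17) gives $\beta(J)=O(2^{-0.9J})$. Thus $\beta(J_t)$ and $\varepsilon_t$ are $O(t^{-1.35})$, uniformly in $n$. Both $\tau$ and $\sum_t\varepsilon_t$ are bounded, and (16) proves the first assertion.

*Large $C$.* Since $J_t\ge\frac12\log_2H_{t-1}-1$, the second bound in (17) gives $\varepsilon_t\le2^{r+3}H_{t-1}^{-1/5}$. By (18),
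$$\sum_{t=2}^T\varepsilon_t\le2^{6C+8}\,(C!)^{-1/5}\sum_{s\ge1}s^{-C/5}.$$
The right-hand side does not depend on $n$, and it tends to $0$ as $C\to\infty$. Fix $C$ so that it is at most $\frac12$. Then every $\beta(J_t)$ is at most $\frac14$, so $\tau=0$. Since $1/(2\ln2)<1$, inequality (16) gives $\sum_tm_t\le\lceil\log_2n!\rceil+3$. □
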